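\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{pf}{\noindent\emph{Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\begin{frontmatter}

\title{Large deviation inequalities for log-concave supermartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S_k$ be the partial sums of supermartingale differences $X_i$ with $EX_i^2\le 1$ whose finite-dimensional laws are log-concave. We prove that $P(\max_{k\le n}S_k\ge n)\le 2\exp\{-cn/\log(en)\}$, where $c>0$ is an absolute constant. Within this class, the logarithm cannot be removed for martingales, nor for supermartingales with $\sup_iE\exp\{|X_i|^p\}<\infty$, however large the fixed number $p$ is. It can be removed for stationary log-concave martingale differences. The first bound is a case of a Bernstein inequality for log-concave supermartingales which is optimal, up to absolute constants, at every level and for every sequence of bounds on the second moments. Its scale parameter depends on the order in which these bounds occur.
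\end{abstract}

\begin{keyword}
Large deviations \sep supermartingales \sep log-concave distributions \sep Bernstein inequality
\MSC 60F10 \sep 60G42 \sep 60E15 \sep 52A23
\end{keyword}

\end{frontmatter}

\section{Introduction}

Consider supermartingale differences $(X_i,\mathcal F_i)_{i\ge1}$ with partial sums $S_k=X_1+\dots+X_k$, and fix $\alpha\in(0,1)$. Fan, Grama and Liu \cite{FGL} showed that the condition
\begin{equation}\label{moment}
\sup_iE\exp\{|X_i|^{\frac{2\alpha}{1-\alpha}}\}<\infty
\end{equation}
implies
\begin{equation}\label{fgl}
P\Big(\max_{1\le k\le n}S_k\ge n\Big)=O(\exp\{-n^\alpha/16\}).
\end{equation}
For martingales, the power $\frac13$ under Cram\'er's condition goes back to Lesigne and Voln\'y \cite{LV}. Versions with weights, in Banach spaces and in the noncommutative setting are given in \cite{Li,FG,JLZ}. Liu and Watbled \cite{LW} obtained exponential decay under a conditional Cram\'er condition.

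The power $\alpha$ in (\ref{fgl}) cannot be increased. The example given in \cite{FGL} is the stationary sequence $X\xi_i$, in which one random scale $X$ multiplies independent signs $\xi_i$. Its slow decay is a property of the joint law. If we take $X$ gamma with shape $2$ and $\xi_i$ uniform on $[-1,1]$, then each term has the log-concave density $\frac12e^{-|x|}$, and the computation of \cite{FGL} still gives the speed $n^{1/3}$. We ask how much of this phenomenon survives when the \emph{joint} law of $(X_1,\dots,X_n)$ is log-concave for every $n$.

Log-concave martingales were studied by Cordero-Erausquin and Gozlan \cite{CG}, who proved transport inequalities, weighted Poincar\'e inequalities and the variance conjecture for their increments. In this class, bounded variances give $\sup_iEe^{c|X_i|}<\infty$ for some $c>0$. They do not give the conditional Cram\'er condition, as the density proportional to $\exp\{-\max(|x_1|,|x_2|)\}$ shows. Borell's lemma \cite{Bo}, applied to $S_n$, gives the speed $\sqrt n$, and we know of no better bound for the class in the literature. That argument uses only orthogonality, and for orthonormal log-concave variables it is sharp: after a rotation, $S_n/\sqrt n$ may be a centered exponential variable. Recent work of Letwin and Mikulincer \cite{LM} produces subgaussian directions for general convex bodies, but these directions cannot be prescribed. On the other hand, Bobkov and Nazarov \cite{BN1,BN2} obtained the speed $n$ for log-concave laws which are invariant under all changes of signs of the coordinates.

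We show that the optimal speed for log-concave supermartingales with bounded second moments is $n/\log n$. We also find, up to absolute constants in the exponent and in the prefactor, the largest deviation probability for arbitrary bounds on the second moments. Section \ref{sec:main} contains the statements, and Sections \ref{sec:1}--\ref{sec:3} the proofs.

\section{Main Results}\label{sec:main}

A random vector is \emph{log-concave} if it has a log-concave density on the affine hull of its support. An infinite sequence is log-concave if its finite initial segments are. We write $\|Z\|_p=(E|Z|^p)^{1/p}$. The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants, and $c,C$ may change from line to line.

For positive numbers $\sigma_1,\dots,\sigma_n$, put
\[
v^2=\sum_{i=1}^n\sigma_i^2,\qquad
H=\max\Big\{\sum_{k=1}^m\frac{\sigma_{i_k}}{k}:\ m\ge1,\ n\ge i_1>i_2>\dots>i_m\ge1\Big\}.
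\]
Thus $H$ is the largest harmonic sum along a subsequence read backwards in time. Our first result identifies it as the scale parameter in Bernstein's inequality.

\begin{theorem}\label{th1}
Let $(X_i,\mathcal F_i)_{1\le i\le n}$ be a log-concave sequence of supermartingale differences with $EX_i^2\le\sigma_i^2$. Then, for every $x>0$,
\begin{equation}\label{bern}
P\Big(\max_{1\le k\le n}S_k\ge x\Big)\le2\exp\Big\{-c\min\Big(\frac{x^2}{v^2},\frac xH\Big)\Big\}.
\end{equation}
Conversely, for any $\sigma_1,\dots,\sigma_n>0$ there is a log-concave sequence of martingale differences $\widehat X_i$ with $E\widehat X_i^2=\sigma_i^2$ such that, for every $x>0$,
\begin{equation}\label{bernlow}
P(\widehat S_n\ge x)\ge\frac18\exp\Big\{-2\min\Big(\frac{x^2}{v^2},\frac xH\Big)\Big\}.
\end{equation}
\end{theorem}

For sign-invariant laws, the estimates of Bobkov and Nazarov give (\ref{bern}) with $\max_i\sigma_i$ in place of $H$. In general,
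\[
\max_i\sigma_i\le H\le\log(en)\max_i\sigma_i .
\]
Unlike the classical parameter, $H$ depends on the direction of time. For $\sigma_i=1/\log(ei)$ it stays bounded as $n\to\infty$, whereas for the same $n$ numbers in reverse order it is of order $\log\log n$.

The next theorem answers the question of the introduction.

\begin{theorem}\label{th2}
Let $(X_i,\mathcal F_i)_{i\ge1}$ be a log-concave sequence of supermartingale differences with $EX_i^2\le1$. Then, for all $n\ge1$ and $x>0$,
\begin{equation}\label{speed}
P\Big(\max_{1\le k\le n}S_k\ge nx\Big)\le2\exp\Big\{-cn\min\Big(x^2,\frac{x}{\log(en)}\Big)\Big\}.
\end{equation}
The speed $n/\log n$ is optimal in the following two senses.
\begin{enumerate}
\item[(i)] There is a log-concave sequence of martingale differences $(\widehat X_i)_{i\ge1}$ with $E\widehat X_i^2=1$ such that, for all $n\ge5$ and $x>0$,
\[
P(\widehat S_n\ge nx)\ge\exp\Big\{-2-\frac{nx}{\log(n/4)}\Big\}.
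\]
\item[(ii)] For every $\alpha\in(0,1)$ there are a constant $C_\alpha$ and a log-concave sequence of supermartingale differences $(\widehat X_i)_{i\ge1}$, satisfying $E\widehat X_i^2\le1$ and condition (\ref{moment}), such that, for all large $n$,
\[
P(\widehat S_n\ge n)\ge\exp\Big\{-C_\alpha\frac{n}{\log n}\Big\}.
\]
\end{enumerate}
\end{theorem}

So under log-concavity all the speeds $n^\alpha$ in (\ref{fgl}) are replaced by one optimal speed, which does not depend on $\alpha$. The example in (ii) is a cascade of scale mixtures like the one in \cite{FGL}.

In (\ref{fgl}), nothing is gained in the speed by restricting to stationary martingale differences. For log-concave sequences this restriction removes the logarithm.

\begin{theorem}\label{th3}
Let $(X_i,\mathcal F_i)_{i\ge1}$ be a strictly stationary log-concave sequence of martingale differences with $EX_1^2\le1$. Then, for all $n\ge1$ and $x>0$,
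\[
P\Big(\max_{1\le k\le n}|S_k|\ge nx\Big)\le2\exp\{-cn\min(x^2,x)\}.
\]
\end{theorem}

Independent centered exponential variables show that this is optimal up to the value of $c$. We do not know whether Theorem \ref{th3} has a one-sided version for supermartingales, or whether the example in Theorem \ref{th2}(ii) can be taken to be a martingale for every $\alpha$.

\section{Proof of Theorem \ref{th1}}\label{sec:1}

We use the following standard facts, all of which can be found in \cite{BGVV}. Log-concavity is preserved by affine maps, by joining independent vectors, and by conditioning on a convex set of positive probability. Moreover, there is an absolute constant $L\ge1$ such that every real log-concave variable $Z$ satisfies the inequalities of Borell and Gr\"unbaum:
\begin{eqnarray}
\|Z\|_p&\le& Lp\,\|Z\|_1,\qquad p\ge1,\label{borell}\\
P(Z\ge EZ)&\ge& e^{-1}.\label{grun}
\end{eqnarray}
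We begin with three elementary estimates in dimension one.

\begin{lemma}\label{lem1}
There are absolute constants $\kappa\ge1$ and $\delta\in(0,1)$ such that every real log-concave variable $Z$ has the following properties.
\begin{enumerate}
\item[(a)] If $EZ\le0$ and $Z$ has a positive continuous density $g$, then $g(z)\le1/z$ for all $z>0$.
\item[(b)] If $EZ\le0$, then $E\exp\{Z-\kappa Z^2\}\le1$.
\item[(c)] If $EZ\ge0$, then $P(Z\ge\delta\|Z\|_2)\ge\delta$.
\end{enumerate}
\end{lemma}

\begin{pf}
(a) Put $\lambda=g(z)$. The density $g_0(u)=\lambda e^{\lambda(u-z)}\mathbf 1_{\{u\le z\}}$ has mean $z-1/\lambda$. The function $\log g-\log g_0$ is concave on $(-\infty,z]$ and vanishes at $z$, so $\{g\ge g_0\}$ is an interval containing $[z,\infty)$. Its left endpoint $u_0$ is finite, since both densities have integral one and $g>g_0$ on $(z,\infty)$. Integrating $(u-u_0)(g(u)-g_0(u))\ge0$ gives $z-1/\lambda\le EZ\le0$.

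(b) Let $s=\|Z\|_2$. The third derivative of $e^{z-z^2}$ is bounded, so $e^{z-z^2}\le1+z-z^2/2+C|z|^3$. By (\ref{borell}),
\[
Ee^{Z-Z^2}\le1-s^2/2+C(3Ls)^3\le1
\]
if $s$ is at most some absolute constant $s_0>0$. In this case any $\kappa\ge1$ will do. Suppose $s>s_0$. Since $\|Z\|_1\ge s/(2L)$, the Paley--Zygmund inequality gives $P(|Z|\ge a)\ge\rho$, where $a=s_0/(4L)$ and $\rho=1/(16L^2)$. From $z-\kappa z^2\le1/(2\kappa)-\kappa z^2/2$ we get
\[
Ee^{Z-\kappa Z^2}\le e^{1/(2\kappa)}\big(1-\rho+\rho e^{-\kappa a^2/2}\big),
\]
which is at most $1$ for a large absolute constant $\kappa$.

(c) Here $EZ^+\ge\|Z\|_1/2\ge \|Z\|_2/(4L)$. The Paley--Zygmund inequality for $Z^+$ gives the claim with $\delta=1/(64L^2)$.
\end{pf}

Call $Y=(Y_1,\dots,Y_n)$ \emph{smoothed} if $Y_i=Z_i+\varepsilon\zeta_i$, where $\varepsilon>0$, $(Z_i)$ is a log-concave sequence of supermartingale differences, and the $\zeta_i$ are independent standard normal variables, independent of $(Z_i)$. Every subsequence of a smoothed sequence is smoothed.

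Let $f_i$ be the density of $(Y_1,\dots,Y_i)$, regarded as a function on $\mathbb R^n$, and let $f_0=1$. These functions are positive, smooth and log-concave. At every point of $\mathbb R^n$, the ratio $f_i/f_{i-1}$ is a log-concave density in the $i$th coordinate. Its mean is
\[
\frac{1}{f_{i-1}(z)}\,E\Big(Z_i\prod_{j<i}\varphi_\varepsilon(z_j-Z_j)\Big)\le0,
\]
where $\varphi_\varepsilon$ is the density of $\varepsilon\zeta_1$. Hence Lemma \ref{lem1}(a) gives
\begin{equation}\label{ratio}
f_i(z)\le f_{i-1}(z)/z_i\qquad\mbox{whenever } z_i>0 .
\end{equation}
If $EY_j^2\le1$ for all $j$, then Jensen's inequality and the maximal entropy property of the Gaussian law give
\begin{equation}\label{entropy}
-\log f_i(EY)\le-E\log f_i(Y)\le i\beta,\qquad\beta=\tfrac12\log(2\pi e).
\end{equation}

The next lemma is the main step. For sign-invariant laws, Bobkov and Nazarov \cite{BN1} proved an estimate of this kind for arbitrary thresholds. We prove it without symmetry, for thresholds that do not increase with time.

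\begin{lemma}\label{lem2}
Let $(Y_1,\dots,Y_k)$ be smoothed, with $EY_i^2\le1$. If $y_1\ge y_2\ge\dots\ge y_k\ge26$, then
\[
P(Y_1\ge y_1,\dots,Y_k\ge y_k)\le2^k\exp\Big\{-\frac1{26}\sum_{i=1}^ky_i\Big\}.
\]
\end{lemma}

\begin{pf}
Let $\mu=EY$, so that $\mu_i\ge-1$. Fix $z$ with $z_i\ge y_i$ for all $i$, and set
\[
V_i(t)=-\log f_i(\mu+t(z-\mu)),\qquad D_i(t)=\frac{V_i(t)-V_i(0)}{t}.
\]
Each $V_i$ is convex, so $D_i$ is nondecreasing on $(0,\infty)$, and $D_0=0$. Put $w_i=V_i(0)-V_{i-1}(0)$ and $t_i=13/y_i$, with $t_0=t_1$. Then $t_0\le t_1\le\dots\le t_k\le\frac12$.

The $i$th coordinate of $\mu+t_i(z-\mu)$ is at least $12$. By (\ref{ratio}),
\[
V_i(t_i)-V_{i-1}(t_i)\ge\log12\ge1+\beta .
\]
Since $D_{i-1}(t_i)\ge D_{i-1}(t_{i-1})$, it follows that
\begin{equation}\label{slope}
D_i(t_i)\ge D_{i-1}(t_{i-1})+\frac{y_i}{13}(1+\beta-w_i).
\end{equation}
With $y_{k+1}=0$, summation by parts and (\ref{entropy}) show that
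\[
\sum_{i=1}^ky_i(\beta-w_i)=\sum_{i=1}^k(y_i-y_{i+1})(i\beta-V_i(0))\ge0 .
\]
Adding the inequalities (\ref{slope}), we obtain $D_k(\frac12)\ge D_k(t_k)\ge\frac1{13}\sum_iy_i$. By convexity,
\[
V_k(1)-V_k(\tfrac12)\ge V_k(\tfrac12)-V_k(0)\ge\frac1{26}\sum_iy_i .
\]
This says that $f_k(z)\le\exp\{-\frac1{26}\sum_iy_i\}\,f_k(\frac{\mu+z}2)$. Integration in $z$ finishes the proof.
\end{pf}

The quantity $H$ enters through the following combinatorial lemma. Its proof uses a weighted form of the height function in Mirsky's theorem \cite{Mi}.

\begin{lemma}\label{lem3}
Let $I\subset\{1,\dots,n\}$ and let $y_i$, $i\in I$, be integer powers of $4$. Call $J\subset I$ a chain if $i\mapsto y_i$ is nonincreasing on $J$. If $B>0$ and $\sum_{i\in J}y_i\le B$ for every chain $J$, then $\sum_{i\in I}\sigma_iy_i\le24BH$.
\end{lemma}

\begin{pf}
After scaling by a power of $4$ we may assume that $\frac14<B\le1$. Then $y_i=4^{-l_i}$ with integers $l_i\ge0$, and it suffices to obtain the bound $6H$. Let $h(i)\in(0,1]$ be the largest sum of the $y_j$ over a chain whose last element is $i$. Then
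\begin{equation}\label{height}
h(i)\ge h(j)+y_i\qquad\mbox{if } j<i\mbox{ and }y_j\ge y_i .
\end{equation}
For real $u$, let $I_u=\{i\in I:\ 2^{-l_i}\le h(i)-u<2^{1-l_i}\}$. An index $i$ belongs to $I_u$ for $u$ in a subinterval of $(-2,1)$ of length $2^{-l_i}$. Therefore
\begin{equation}\label{layers}
\sum_{i\in I}\sigma_iy_i=\int_{-2}^1\sum_{i\in I_u}\sigma_i2^{-l_i}\,du .
\end{equation}

Fix $u$. By (\ref{height}), the heights of the indices with $l_i=l$ are at least $4^{-l}$ apart, so $I_u$ contains at most $2^l$ such indices. If $i,j\in I_u$ and $l_j<l_i$, then
\[
h(j)\ge u+2^{-l_j}\ge u+2^{1-l_i}>h(i),
\]
and (\ref{height}) forces $j>i$. Hence, when $I_u$ is listed as $i_1>i_2>\cdots$, the numbers $l_{i_k}$ are nondecreasing in $k$. It follows that $k\le1+2+\dots+2^{l_{i_k}}$, so $2^{-l_{i_k}}\le2/k$. The integrand in (\ref{layers}) is thus at most $2H$.
\end{pf}

We now prove (\ref{bern}), first for the terminal sum. For $\varepsilon\in(0,1)$, let
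\[
Y_i=\sqrt{1-\varepsilon^2}\,X_i/\sigma_i+\varepsilon\zeta_i,\qquad T=\sum_{i=1}^n\sigma_iY_i .
\]
Then $Y$ is smoothed and $EY_i^2\le1$. Given $q>0$, choose $t$ with $P(T\ge t)=e^{-q}$, and let $Q=P(\,\cdot\,|\,T\ge t)$. We have conditioned on a half-space, so $Y$ is log-concave under $Q$ as well. By Jensen's inequality, every integrable variable $W$ satisfies
\begin{equation}\label{jensen}
E_QW\le\log E_Qe^W\le q+\log Ee^W .
\end{equation}
Put $b_i=E_QY_i$ and $s_i=(E_QY_i^2)^{1/2}$. Let $y_i$ be the integer power of $4$ with $y_i\le\delta s_i<4y_i$. With $K=60/\delta$, define
\[
I=\{i:\ b_i>0,\ y_i\ge K\},\qquad I'=\{i:\ b_i>0,\ y_i<K\}.
\]

For $I'$ we use a self-normalized exponential supermartingale, in the manner of de la Pe\~na \cite{dlP}. Applying Lemma \ref{lem1}(b) to the successive conditional laws, we get, for any numbers $\lambda_i\ge0$,
\[
E\exp\Big\{\sum_{i\in I'}(\lambda_iY_i-\kappa\lambda_i^2Y_i^2)\Big\}\le1 .
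\]
With $\lambda_i=b_i/(2\kappa s_i^2)$, inequality (\ref{jensen}) yields $\sum_{i\in I'}b_i^2/s_i^2\le4\kappa q$. Since $s_i<4K/\delta$ on $I'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{small}
\sum_{i\in I'}\sigma_ib_i\le Cv\sqrt q .
\end{equation}

Next let $J\subset I$ be a chain, and let $W=\frac1{26}\sum_{i\in J}y_i\mathbf 1_{\{Y_i\ge y_i\}}$. Lemma \ref{lem2} applies to every nonempty subset of $J$. Hence
\[
Ee^W\le\sum_{J'\subset J}\exp\Big\{\frac1{26}\sum_{i\in J'}y_i\Big\}P(Y_i\ge y_i\mbox{ for all }i\in J')\le\sum_{J'\subset J}2^{|J'|}=3^{|J|}.
\]
Lemma \ref{lem1}(c), applied under $Q$, gives $Q(Y_i\ge y_i)\ge\delta$ for $i\in I$. By (\ref{jensen}),
\[
\frac\delta{26}\sum_{i\in J}y_i\le q+|J|\log3\le q+\frac{\log3}K\sum_{i\in J}y_i\le q+\frac\delta{52}\sum_{i\in J}y_i .
\]
Thus the sum over every chain is at most $52q/\delta$. As $b_i\le s_i<4y_i/\delta$, Lemma \ref{lem3} shows that
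\begin{equation}\label{large}
\sum_{i\in I}\sigma_ib_i\le CHq .
\end{equation}

The remaining indices have $b_i\le0$. From (\ref{small}) and (\ref{large}) we obtain $t\le E_QT\le C_0(v\sqrt q+Hq)$, so $T$ exceeds the last quantity with probability at most $e^{-q}$. Let $\varepsilon\to0$ and apply Fatou's lemma. Since $v$ and $H$ do not increase when the sequence is shortened, we have proved that
\begin{equation}\label{terminal}
P\big(S_k>C_0(v\sqrt q+Hq)\big)\le e^{-q},\qquad 1\le k\le n,\quad q>0 .
\end{equation}

The martingale part of $S_k$ need not be log-concave, so we pass to the maximum by blocking. Let $p\ge2$ be an integer and $N=p^4$. For $0\le j\le N$, let $k_j$ be the least $k\ge0$ with $\sum_{i\le k}\sigma_i^2\ge jv^2/N$. Then $k_0=0$, $k_N=n$ and $\sum_{k_j<i<k_{j+1}}\sigma_i^2\le v^2/N$. For $0\le j<N$, put
\[
\Delta_j=\max_{k_j\le k<k_{j+1}}(S_k-S_{k_j}),
\]
with $S_0=0$, and with $\Delta_j=0$ if $k_j=k_{j+1}$. The martingale differences $d_i=X_i-E(X_i|\mathcal F_{i-1})$ satisfy $d_i\ge X_i$ and, by (\ref{borell}), $\|d_i\|_p\le2Lp\sigma_i$. Doob's inequality and Burkholder's square function inequality, whose constant is $p-1$ (see \cite{Bu}), give
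\[
\|\Delta_j\|_p\le p\Big(\sum_{k_j<i<k_{j+1}}\|d_i\|_p^2\Big)^{1/2}\le2Lv .
\]
So $P(\Delta_j>2eLv)\le e^{-p}$. Using (\ref{terminal}) with $q=p$ at the times $k_1,\dots,k_N$, we find $C_1\ge1$ such that
\[
P\Big(\max_{1\le k\le n}S_k>C_1(v\sqrt p+Hp)\Big)\le2p^4e^{-p}.
\]
Given $x>0$, let $r=\min(x^2/v^2,x/H)$ and $p=\lfloor r/(9C_1^2)\rfloor$. Then $C_1(v\sqrt p+Hp)<x$. If $p\ge30$, the last bound is at most $2e^{-p/2}$, and (\ref{bern}) follows. If $p<30$, then $r<270C_1^2$, and the right side of (\ref{bern}) is at least $1$ for small $c$. This proves (\ref{bern}).

We turn to (\ref{bernlow}). Let $\eta_0,\dots,\eta_m$ be independent standard exponential variables, and form the classical Helmert contrasts
\begin{equation}\label{helmert}
U_k=\frac{\eta_0+\dots+\eta_{k-1}-k\eta_k}{\sqrt{k(k+1)}},\qquad1\le k\le m .
\end{equation}
They are jointly log-concave, and $EU_k^2=1$. Exchanging $\eta_k$ with some $\eta_j$, $j<k$, does not change $U_{k+1},\dots,U_m$. Hence $E(U_k|U_{k+1},\dots,U_m)=0$, and $U_m,\dots,U_1$ are martingale differences in this order.

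Take indices $i_1>\dots>i_m$ which attain $H$, and independent standard normal variables $\zeta_i$, independent of the $\eta_k$. Set $\widehat X_{i_k}=\sigma_{i_k}(U_k+\zeta_{i_k})/\sqrt2$, and $\widehat X_i=\sigma_i\zeta_i$ for all other $i$. This is a log-concave sequence of martingale differences with variances $\sigma_i^2$. The coefficient of $\eta_0$ in $\widehat S_n$ is
\[
\theta=\sum_{k=1}^m\frac{\sigma_{i_k}}{\sqrt{2k(k+1)}}\ge\frac H2 .
\]
The variable $\widehat S_n-\theta(\eta_0-1)$ is centered, log-concave and independent of $\eta_0$. By (\ref{grun}),
\begin{equation}\label{oneexp}
P(\widehat S_n\ge x)\ge e^{-1}P(\theta(\eta_0-1)\ge x)=e^{-2-x/\theta},
\end{equation}
which is at least $\frac18e^{-2x/H}$. The Gaussian part of $\widehat S_n$ has variance at least $v^2/2$. Also $P(\zeta_1\ge t)\ge e^{-t^2}/(2\sqrt2)$ for $t\ge0$, because $(t+u)^2/2\le t^2+u^2$. Separating the Gaussian part in the same way gives
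\[
P(\widehat S_n\ge x)\ge\frac{e^{-2x^2/v^2}}{2\sqrt2\,e}\ge\frac18e^{-2x^2/v^2}.
\]
These two bounds prove (\ref{bernlow}).

\section{Proof of Theorem \ref{th2}}\label{sec:2}

Inequality (\ref{speed}) is (\ref{bern}) with $\sigma_i=1$, for which $v^2=n$ and $H\le\log(en)$.

For (i), concatenate independent sequences $(U_m,\dots,U_1)$ of the form (\ref{helmert}), with $m=1,2,4,\dots$. The first $n$ terms contain a complete block of length $m>n/4$. The variable $\eta_0$ of that block occurs in $\widehat S_n$ with coefficient
\[
\theta=\sum_{k=1}^m\frac1{\sqrt{k(k+1)}}\ge\sum_{k=1}^m\log\Big(1+\frac1k\Big)>\log\frac n4 .
\]
The argument for (\ref{oneexp}), with $nx$ in place of $x$, proves (i).

For (ii), fix an integer $p\ge2\alpha/(1-\alpha)$. We first build a finite block for each large integer $J$. Put $j_0=\lceil p(J+2)/(p+1)\rceil$. For $j_0\le j\le J$ and $1\le i\le2^{j-1}$, take the following independent variables: $G_*$, gamma with shape $2^{j_0}$; $G_j$, gamma with shape $2^j$; and $\xi_{j,i}$, uniform on $[0,1]$. All the gamma laws have scale $1$. Define
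\[
R_j=G_*+\sum_{l=j_0}^jG_l,\qquad Z_{j,i}=G_j\xi_{j,i},\qquad X_{j,i}=2^{-j-2}\Big(\frac{R_j}6-Z_{j,i}\Big).
\]
Note that $R_j$ is gamma with shape $2^{j+1}$. Order the $X_{j,i}$ by decreasing $j$ and, for fixed $j$, by increasing $i$. The $J$th block is this sequence conditioned on
\[
A=\{R_J\le2^{J+4}\}.
\]
It has fewer than $2^J$ terms, and $P(A)\ge\frac12$ by Markov's inequality. We check four properties.

\medskip\noindent\emph{Log-concavity.} The vector $(G_j,(Z_{j,i})_i)$ has a density proportional to
\[
g^{2^{j-1}-1}e^{-g}\,\mathbf 1_{\{0\le z_i\le g\ \mathrm{for\ all}\ i\}},
\]
which is log-concave. These vectors and $G_*$ are independent. In their coordinates, $A$ is a half-space and the $X_{j,i}$ are linear functions. So the block is log-concave.

\medskip\noindent\emph{The supermartingale property.} Let $\mathcal G_{j,i}$ be generated by $R_j$, by $Z_{j,1},\dots,Z_{j,i-1}$, and by all $G_l$ and $\xi_{l,i'}$ with $l>j$. The event $A$ and all terms preceding $X_{j,i}$ are $\mathcal G_{j,i}$-measurable. The ratio $G_j/R_j$ has the beta law with parameters $(2^j,2^j)$, and it is independent of $R_j$ and of the variables with $l>j$. By Bayes' formula, its law given $\mathcal G_{j,i}$ is the beta law with parameters $(2^j-i+1,2^j)$, conditioned to exceed $Z_{j,i'}/R_j$ for all $i'<i$. This conditioning does not decrease the mean, so
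\[
E(Z_{j,i}|\mathcal G_{j,i})=\frac12E(G_j|\mathcal G_{j,i})\ge\frac{R_j}2\cdot\frac{2^j-i+1}{2^{j+1}-i+1}\ge\frac{R_j}6 .
\]
Thus $E(X_{j,i}|\mathcal G_{j,i})\le0$. Since $A\in\mathcal G_{j,i}$, the same holds under $P(\,\cdot\,|A)$.

\medskip\noindent\emph{Moments.} We have $|X_{j,i}|\le2^{-j-2}R_j$. Therefore
\[
E(X_{j,i}^2|A)\le2\cdot\frac{4+2^{1-j}}{16}\le1
\]
and, using $Ee^{R_j/2}=2^{2^{j+1}}$,
\[
P(|X_{j,i}|>2)\le P(R_j>2^{j+3})\le e^{-2^{j+2}}2^{2^{j+1}}\le e^{-2^j}.
\]
On $A$, the choice of $j_0$ gives $|X_{j,i}|^p\le2^{p(J+2-j)}\le2^j$. Hence
\begin{equation}\label{expmom}
E\big(\exp\{|X_{j,i}|^p\}\,\big|\,A\big)\le2(e^{2^p}+1).
\end{equation}

\medskip\noindent\emph{A large sum.} Consider the event
\[
A'=\Big\{2^{J+2}\le G_*\le2^{J+2}+1,\ \ \sum_{j=j_0}^JG_j\le2^{J+2}\Big\}\subset A .
\]
The density of $G_*$ at $u\ge2^{j_0}$ is at least $e^{-u}$, and $E\sum_jG_j<2^{J+1}$. So $P(A'|A)\ge\frac12\exp\{-2^{J+2}-1\}$. For each $j$ we have $\sum_iX_{j,i}\ge G_*/48-G_j/8$, and there are at least $(J-2p)/(p+1)$ values of $j$. Consequently, on $A'$,
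\[
\sum_{j,i}X_{j,i}\ge2^{J+2}\Big(\frac{J-2p}{48(p+1)}-\frac18\Big)\ge c_pJ2^J
\]
for all $J\ge J_0$, where $c_p>0$ and $J_0$ depend only on $p$.

\medskip
Now let $(\widehat X_i)_{i\ge1}$ be the concatenation of independent blocks with $J=J_0,J_0+1,\dots$. It is a log-concave sequence of supermartingale differences in its natural filtration. It satisfies $E\widehat X_i^2\le1$ and, by (\ref{expmom}), condition (\ref{moment}).

For large $n$, let $J$ be the least integer with $c_pJ2^J\ge3n$. Then $2^J=O(n/\log n)$, with a constant depending only on $p$. The blocks up to the $J$th have total length less than $2^{J+1}\le n$. The terms of $\widehat S_n$ outside the $J$th block are independent of that block, and by Markov's inequality their sum is at least $-2n$ with probability at least $\frac12$. It follows that
\[
P(\widehat S_n\ge n)\ge\frac14\exp\{-2^{J+2}-1\}\ge\exp\Big\{-C_\alpha\frac n{\log n}\Big\},
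\]
which proves (ii).

\section{Proof of Theorem \ref{th3}}\label{sec:3}

We find a weighted average of the differences which has small moments, and then recover the ordinary sum from its shifts. Our first aim is the bound
\begin{equation}\label{highp}
\|S_n\|_p\le465\,p,\qquad p\ge n .
\end{equation}

Let $(X_i')$ be an independent copy of $(X_i)$, let $\zeta_i$ be independent standard normal variables independent of both sequences, and set $Y_i=(X_i-X_i'+\zeta_i)/\sqrt3$. The $Y_i$ are stationary martingale differences in their natural filtration $(\mathcal G_i)$, and $EY_i^2\le1$. The vector $Y=(Y_1,\dots,Y_n)$ is smoothed and has the same law as $-Y$. By Jensen's inequality,
\begin{equation}\label{symm}
\|S_n\|_p\le\sqrt3\,\|Y_1+\dots+Y_n\|_p .
\end{equation}

Write $f=e^{-V}$ for the density of $Y$, and let $z=(17,\dots,17)$. By (\ref{ratio}) and (\ref{entropy}),
\[
\frac{f(z)}{f(0)}\le\Big(\frac{\sqrt{2\pi e}}{17}\Big)^n\le4^{-n}.
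\]
Put $\theta=\nabla V(z)$ and $\tau=\sum_i\theta_i$. Since $V$ is convex,
\[
17\tau=\langle\theta,z\rangle\ge V(z)-V(0)\ge n\log4,
\]
so $\tau/2\ge n/25$. Convexity also gives, for every $u\in\mathbb R^n$,
\[
f(u)\le f(z)e^{-\langle\theta,u-z\rangle}\qquad\mbox{and}\qquad f(u)\le f(u/2)^2/f(0).
\]
Taking the geometric mean of these bounds, we get
\[
e^{\langle\theta,u-z\rangle/2}f(u)\le2^{-n}f(u/2).
\]
Let $a_i=\theta_i/\tau$, so that $\sum_ia_i=1$, and let $T=\sum_ia_iY_i$. Integrating the last inequality shows that $E\exp\{\tau(T-17)/2\}\le1$. By symmetry, $P(|T|\ge17+t)\le2e^{-nt/25}$ for $t\ge0$. Therefore
\[
\|T\|_p\le17+50p/n,\qquad p\ge1 .
\]

Now consider the sum of shifts
\[
W=\sum_{s=0}^{2n-2}\sum_{i=1}^na_iY_{i+s}.
\]
By stationarity, $\|W\|_p\le2n\|T\|_p$. For $n\le j\le2n-1$, the coefficient of $Y_j$ in $W$ is $\sum_ia_i=1$. The martingale property then gives
\[
Y_n+\dots+Y_{2n-1}=E(W|\mathcal G_{2n-1})-E(W|\mathcal G_{n-1}).
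\]
Using stationarity again, we obtain
\[
\|Y_1+\dots+Y_n\|_p\le4n\|T\|_p\le68n+200p .
\]
Together with (\ref{symm}), this proves (\ref{highp}).

Next let $p$ be an integer with $2\le p<n$, and let $\ell=\lceil n/p\rceil\le2n/p$. The variables $(S_{j\ell}-S_{(j-1)\ell})/\sqrt\ell$, $j\ge1$, also satisfy the assumptions of the theorem. Applying (\ref{highp}) to the first $p$ of them gives
\[
\|S_n\|_p\le\|S_{p\ell}\|_p\le465\,p\sqrt\ell\le465\sqrt{2np}.
\]
By Doob's inequality, there is $C_2\ge1$ such that, for all integers $p\ge2$,
\[
\Big\|\max_{1\le k\le n}|S_k|\Big\|_p\le C_2\max(\sqrt{np},\,p).
\]
Take $p=\lfloor n\min(x^2,x)/(eC_2)^2\rfloor$. If $p\ge2$, Markov's inequality gives $P(\max_{k\le n}|S_k|\ge nx)\le e^{-p}$, which implies the asserted bound. If $p<2$, the asserted bound is at least $1$ for small $c$. Theorem \ref{th3} follows.

\end{document}
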